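\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dn}[1]{\|#1\|_{-K}}

\title{Differentially Private Synthetic Databases for Smooth Queries\\
in High Dimension: Four Derivatives and No More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
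\maketitle

\begin{abstract}
We determine how much the smoothness of queries can help a differentially private mechanism that must output a synthetic database in time polynomial in both the size $n$ and the dimension $d$ of the data. Suppose the records lie in an unknown set $X$ away from the boundary of $[-1,1]^d$. For $K\le4$, we give a polynomial time $\epsilon$-differentially private mechanism whose error on all $K$-smooth queries is the best possible for $X$, up to a factor $\mathrm{poly}(d,\log n)$ and an additive $1/(\epsilon n)$. For $K>4$ it achieves the best possible error raised to the power $4/K$. If one-way functions exist, this power cannot be improved, although a synopsis with negative weights attains the optimum in polynomial time for every $K$. On an unknown $m$-dimensional manifold of smoothness $\beta$, the optimal error is $(\epsilon n)^{-\min\{m,K\}/m}$, while the optimal error of a polynomial time synthetic database is $(\epsilon n)^{-\min\{m,K,4\beta\}/m}$. If records may lie on the boundary of the cube, the same upper and lower bounds hold with $2$ in place of $4$.
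\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} lets a curator publish information about sensitive records while limiting what is revealed about any one of them. The most convenient thing to publish is a \emph{synthetic database}, because an analyst can use it exactly as she would use the real one. Accurate synthetic databases exist for very large query classes \cite{BLR08}. Under cryptographic assumptions, however, they cannot be computed in time polynomial in the number of attributes, even for two-way marginals \cite{DNRRV09,UV11}.

Jin, Wang, Huang, Zhong and Wang \cite{JWHZW14} proposed smoothness as a way around this barrier. A query on $[-1,1]^d$ is $K$-smooth if it averages a function whose partial derivatives up to order $K$ are bounded. A private \emph{synopsis}, that is, a data structure for answering such queries, was already known \cite{WFZW13}. Jin et al.\ turned it into a synthetic database with error $O(n^{-K/(2d+K)}/\epsilon)$, so that every additional derivative improves the accuracy. Their theorem treats $d$ as a constant, but their experiments have between $20$ and $100$ attributes. There they rely on a heuristic. It uses private PCA to place a small set of candidate points near the data, and fits a distribution on these candidates.

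The case of constant $d$ is now well understood. The optimal exponent of $1/n$ is $1/d$ for $K=1$ \cite{BSV24,HVZ23}, and Ding, He and Zhu \cite{DHZ26a} proved that it is $\min\{1,K/d\}$ for general $K$ under $(\epsilon,\delta)$-differential privacy. So when $d$ is large, a mechanism can be accurate only by adapting to low-dimensional structure in the data. Such mechanisms are known for $K=1$ \cite{HSVZ23,DLSBHY24,ZAYA26}. To our knowledge, the question behind the heuristic of \cite{JWHZW14} has remained open: \emph{when the dimension is large, can an efficient mechanism still turn the smoothness of the queries into the accuracy of a synthetic database?}

We show that it can use exactly four derivatives. Let the records lie in an arbitrary unknown set $X\subset[-\frac12,\frac12]^d$. Let $\alpha$ be the least error on $K$-smooth queries of any private mechanism, even one that knows $X$ and has unlimited time, plus $1/(\epsilon n)$. Our main result is an $\epsilon$-differentially private mechanism that runs in time $\mathrm{poly}(n,d)$ and outputs $n$ records with error
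\[
\mathrm{poly}(d,\log n)\cdot\alpha^{\min\{1,\,4/K\}}.
\]
If one-way functions exist, no polynomial time mechanism has a better exponent. The loss for $K>4$ is caused only by the form of the output, since we also compute in polynomial time a synopsis with error $\mathrm{poly}(d,\log n)\cdot\alpha$ for every $K$.

The threshold depends on the geometry in two ways, and we determine both. If $X$ is a manifold with $\beta$ bounded derivatives, the threshold rises from $4$ to $4\beta$. If $X$ may touch the boundary of $[-1,1]^d$, it falls to $2\beta$. Table \ref{tab} lists the resulting optimal rates.

The core of the mechanism is a rounding theorem that does not involve privacy. Given any accurate synopsis and any candidate set, it produces a probability distribution whose extra error is the \emph{fourth} power of the distance from the data to the candidates. Merely reweighting the candidates, as in \cite{JWHZW14,DHZ26b}, can incur the first power. Our lower bound applies the signature argument of \cite{DNRRV09,UV11} at a small scale, and the rounding theorem shows that this argument accounts for the entire loss.

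Section \ref{sec:pre} gives the definitions. Section \ref{sec:main} presents the mechanism, the rounding theorem and the matching lower bounds, and compares them with earlier algorithms. Section \ref{sec:con} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

The data universe is $\Omega=[-1,1]^d$, and distances are measured in the maximum norm $\|\cdot\|$. Two databases $D,D'\in\Omega^n$ are neighbors if they differ in one record. We assume throughout that $n\ge8$ and $1/n\le\epsilon\le1$.

\begin{defn}[Differential privacy]
A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. For $\delta=0$ it is called $\epsilon$-differentially private.
\end{defn}

Fix an integer $K\ge1$. As in \cite{JWHZW14}, let $\|f\|_K=\max_{|\ba|\le K}\sup_{\Omega}|\partial^\ba f|$. For a linear functional $S$, such as a signed measure, put
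\[
\dn S=\sup\{|S(f)|:\ \|f\|_K\le1\}.
\]
Let $\mu_D$ be the empirical distribution of $D$. The \emph{error} of a mechanism is the largest difference between its answer and $\mu_D(f)$, over all $f$ with $\|f\|_K\le1$. For a synthetic database $\tilde D$ with records in $\Omega$, this is $\dn{\mu_{\tilde D}-\mu_D}$. We write $T_sf$ for the Taylor polynomial of degree $K-1$ at $s$. If $\|f\|_K\le1$, then
\begin{equation}\label{taylor}
|\partial^\ba(f-T_sf)(x)|\le(d\|x-s\|)^{K-|\ba|}\qquad(x,s\in\Omega,\ |\ba|\le K).
\end{equation}

\begin{defn}[Synopsis]
A synopsis on a finite nonempty set $\M\subset\Omega$ is a functional $S(f)=\sum_{s\in\M}\sum_{|\ba|<K}w_{s,\ba}\,\partial^\ba f(s)$, given by its real coefficients $w_{s,\ba}$.
\end{defn}

For example, a database with weights of either sign is a synopsis. Next we describe the set $X\subset\Omega$ that contains the records. Let $N(X,r)$ be the largest number of points of $X$ at pairwise distance at least $r$, and define
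\[
\Psi_k(X)=\sup_{0<r\le1}\ r^k\min\Big\{1,\frac{N(X,r)}{\epsilon n}\Big\}.
\]
This quantity is at least $1/(\epsilon n)$, and $\Psi_K\le\Psi_k\le\Psi_K^{k/K}$ for $k\le K$. If $N(X,r)\le Ar^{-m}$ for all $r\le1$, then $\Psi_k(X)\le A(\epsilon n)^{-\min\{m,k\}/m}$.

Let $\OPT_K(X)$ be the infimum, over all $(\epsilon,\epsilon/100)$-differentially private mechanisms on $X^n$, of the worst-case expected error. These mechanisms may depend on $X$, have any form of output, and take any amount of time. The following standard bound is proved in Section \ref{app:info}.

\begin{prop}\label{prop:info}
There is $c_K>0$ such that $\OPT_K(X)\ge c_Kr^K\min\{1,N(X,r)/(\epsilon n)\}$ whenever $r\le1$ and $N(X,r)\ge2$. Hence $\Psi_K(X)\le c_K^{-1}\OPT_K(X)+1/(\epsilon n)$.
\end{prop}

\begin{defn}[Flatness]
Let $0\le p\le d$ be an integer and let $\beta,A\ge1$. A set $X$ is $(p,\beta,A)$-flat if, for every $r>0$, its intersection with any cube of radius $r$ lies within distance $Ar^\beta$ of some $p$-dimensional affine subspace.
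\end{defn}

\emph{Every} set is $(0,1,1)$-flat. Smooth manifolds are flatter. Let $X$ be the graph of a map on $[-\frac12,\frac12]^m$ whose coordinates have partial derivatives of orders $1,\dots,\beta$ bounded by $1$. A Taylor polynomial of degree $\beta-1$ has its graph in an affine subspace of dimension at most $p=\min\{d,\binom{m+\beta}{m}\}$. So $X$ is $(p,\beta,A)$-flat and $N(X,r)\le Ar^{-m}$, with $A=(2m)^{\max\{m,\beta\}}$ independent of $d$. The same holds for any compact embedded $C^\beta$ submanifold of dimension $m$, with $A$ depending on its atlas.

We write $\Omega_2=\Omega$ and $\Omega_4=[-\frac12,\frac12]^d$. The subscript will be the number of usable derivatives. The notation $a\lesssim b$ means $a\le(d\ln n)^Cb$. Constants $C$ in upper bounds depend only on $K$ and $p$. As is customary, we ignore the rounding of real numbers, such as noise values and eigenvectors, to polynomially many bits.

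\section{Theoretical Results}\label{sec:main}

\subsection{The $\epsilon$-differentially Private Mechanism}

The mechanism is Algorithm \ref{alg}. Its parameters are $\epsilon$, $K$ and $p$. It is not told $X$, $\beta$, $A$ or $\omega$, and its privacy does not depend on any assumption about the data.

\begin{thm}\label{thm:main}
Let $K\ge1$ and $0\le p\le d$ be constant integers. Algorithm \ref{alg} has the following properties.

1) It is $\epsilon$-differentially private on $\Omega^n$.

2) Let $\omega\in\{2,4\}$, let $X\subset\Omega_\omega$ be $(p,\beta,A)$-flat, and let $D\in X^n$. The synthetic database $\tilde D$ satisfies
\[
\E\dn{\mu_{\tilde D}-\mu_D}\lesssim A^4\,\Psi_{\min\{K,\,\omega\beta\}}(X).
\]
The synopsis $S$, with its answers truncated to $[-1,1]$, has expected error $\lesssim\Psi_K(X)$.

3) It runs in time $(nd)^{O(K+p)}$.

4) The synthetic database consists of exactly $n$ records in $\Omega$.
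\end{thm}

The proof is in Section \ref{app:main}. Taking $p=0$ and $\beta=A=1$, and using Proposition \ref{prop:info}, gives a guarantee that needs no regularity at all.

\begin{cor}\label{cor:all}
For $\omega\in\{2,4\}$, every $X\subset\Omega_\omega$ and every $D\in X^n$,
\[
\E\dn{\mu_{\tilde D}-\mu_D}\lesssim\Big(\OPT_K(X)+\frac1{\epsilon n}\Big)^{\min\{1,\,\omega/K\}}.
\]
\end{cor}

\begin{algorithm}[t]
\caption{Private synthetic database in high dimension}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Notations:}}
\REQUIRE $J=\lceil\log_2n\rceil+1$, \ $\cH=\{2,1,\frac12,\dots,2^{1-J}\}$, \ $H=dJ$, \ $\Gamma=(d+1)^K$,\\
$\epsilon_0=\frac{\epsilon}{(H+1)(J+2)}$, \ $Z=2n(H+1)(\Gamma+J+1)$, \ $\Delta=\frac{2\Gamma}{\epsilon_0}\ln(nZ|\mathcal C|)$.
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Database $D\in\Omega^n$.
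\ENSURE Synopsis $S$ and synthetic database $\tilde D\in\Omega^n$.
\STATE Draw $\xi$ uniformly from $(-1,1)^d$. Let the root be $\xi+[-2,2)^d$, and let $\M\leftarrow\emptyset$.
\FOR{$t=0,\dots,H$ and each node $Q$ of depth $t$}
\STATE $\hat b_{Q,\ba}\leftarrow\sum_{x\in D\cap Q}\phi_{Q,\ba}(x)+\mathrm{Lap}(2\Gamma/\epsilon_0)$ for all $|\ba|<K$. Add $c_Q$ to $\M$.
\FORALL{$\eta\in\cH$}
\STATE Draw a chart $(I,g)\in\mathcal C$ with probability proportional to $\exp(-\frac{\epsilon_0}{2d}\loss_{Q,\eta}(I,g))$.
\STATE For each $y\in(\frac1n\Z\cap[-1,1])^I$, clip $g(y)$ to $\Omega$ and add it to $\M$.
\ENDFOR
\STATE Split $Q$ if $t<H$, $\hat b_{Q,\mathbf 0}>2\Delta$, and fewer than $n$ nodes of depth $t$ have been split.
\ENDFOR
\STATE Form the synopsis $S$ on $\M$ by \eqref{synopsis}.
\STATE Round $S$ to a probability distribution $\nu$ by Theorem \ref{thm:round}.
\STATE Convert $\nu$ to a database $\tilde D$ of size $n$ by Lemma \ref{lem:size}.
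\end{algorithmic}
\end{algorithm}

We now explain the objects in the algorithm. It grows a binary tree of randomly shifted boxes, as in private clustering \cite{CELM22}. A node $Q$ of depth $t$ is split by halving it along coordinate $1+(t\bmod d)$, and a child disjoint from $\Omega$ is discarded. Put $r_Q=r_t=2^{1-\lfloor t/d\rfloor}$, so that each side of $Q$ has length $r_Q$ or $2r_Q$. Let $c_Q$ be the center of $Q\cap\Omega$. At each node we measure the local monomials
\[
\phi_{Q,\ba}(x)=\big((x-c_Q)/r_Q\big)^\ba,\qquad|\ba|<K.
\]
There are at most $\Gamma$ of them, and they are bounded by $1$ on $Q\cap\Omega$.

If $Q'$ is the parent of $Q$, expand $T_{c_Q}f-T_{c_{Q'}}f=\sum_\ba\kappa_{Q,\ba}(f)\,\phi_{Q,\ba}$. At the root, expand $T_{c_Q}f$ itself. The synopsis is
\begin{equation}\label{synopsis}
S(f)=\frac1n\sum_Q\sum_{|\ba|<K}\kappa_{Q,\ba}(f)\,\hat b_{Q,\ba}.
\end{equation}

The candidate set $\M$ plays the same role as in the heuristic of \cite{JWHZW14}. In place of one global PCA, we fit a subspace at every node. A \emph{chart} $(I,g)$ consists of a set $I$ of $p$ coordinates and an affine map $g:\R^I\to\R^d$ with coefficients in $\frac1n\Z\cap[-p-1,p+1]$. The set of charts is $\mathcal C$, and
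\[
\loss_{Q,\eta}(I,g)=\sum_{j=1}^d\#\{x\in D\cap Q:\ |x_j-g_j(x_I)|>\eta\}.
\]
Since the loss is a sum over coordinates, the exponential mechanism \cite{MT07} on the exponentially large set $\mathcal C$ can be sampled efficiently.

\subsection{From a Synopsis to a Probability Distribution}

The remaining task is to remove the negative weights from $S$. The next theorem does this for an arbitrary synopsis. It is post-processing, so it applies in any model of privacy.

\begin{thm}[Rounding]\label{thm:round}
Let $K$ be a constant. There is an algorithm that takes a synopsis $S$ on $\M$ and an integer $n$, runs in time polynomial in $d$, $\log n$ and the size of $S$, and outputs a finitely supported probability distribution $\nu$ on $\Omega$ with the following property. If $\omega\in\{2,4\}$, $\mu$ is any probability distribution on $\Omega_\omega$, and $\alpha=\dn{S-\mu}$, then

1) $\dn{\nu-\mu}\lesssim\alpha+\int\dist(x,\M)^\omega\,d\mu(x)+1/n$;

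2) $\dn{\nu-\mu}\lesssim\alpha^{\min\{1,\,\omega/K\}}+1/n$.
\end{thm}

The proof is in Section \ref{app:round}. We describe the mass at distance about $h$ from a candidate only by its moments up to degree three, which causes a Taylor error of order $h^4$. A semidefinite program fits all these local moments to $S$ at once. Its solution consists of pseudo-moments \cite{Las01}, which need not come from any distribution on the local cube. It is well known that pseudo-moments up to degree two can be matched by a Gaussian; see, e.g., \cite{BKS14}. We show that degree three can also be matched exactly, by points in a polynomially larger cube, however degenerate the covariance is.

\begin{lem}\label{lem:cubic}
Let $\Lambda$ be a linear functional on polynomials in $u\in\R^d$ of degree at most $3$ such that
\begin{equation}\label{cone}
\Lambda\big((1\pm u_i)\,\ell^2\big)\ge0\quad\text{for all $i$ and all affine functions }\ell.
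\end{equation}
Then $\Lambda$ is integration against a nonnegative measure with $O(d^3)$ atoms in $[-R,R]^d$, where $R=19d^3$. The measure can be computed in polynomial time.
\end{lem}

Near the boundary of $\Omega$ there is no room for the larger cube. There we match only the mean, which explains the exponent $2$. Four derivatives also appear in the theorem of Fefferman and Phong \cite{FP78} that a nonnegative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions. Theorem \ref{thm:round} is a dual statement in spirit, but we do not use their result.

\subsection{Optimality Among Polynomial Time Mechanisms}

Neither $4$ nor $2$ can be improved, even under $(\epsilon,\delta)$-differential privacy.

\begin{thm}\label{thm:hard}
Assume that there are one-way functions secure against polynomial size circuits. Fix integers $K,m\ge1$, reals $\beta\ge1$ and $0<\theta<1$, and $\omega\in\{2,4\}$. Let $n^\theta\le d\le n^{1/\theta}$ and $\delta\le1/(100n)$. Consider any polynomial time $(\epsilon,\delta)$-differentially private mechanism that outputs a database in $\Omega$ of any size, possibly with nonnegative weights summing to $1$. For a constant $c>0$ and all large $n$:

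1) There are an $(m,\beta,1)$-flat set $X\subset\Omega_\omega$ with $N(X,r)\le(2/r)^m$ for $r\le1$, and a database $D\in X^n$, on which the expected error is at least $c\,(\epsilon n)^{-\omega\beta/m}/d$.

2) There are a set $X\subset\Omega_\omega$ with $\Psi_K(X)=1/(\epsilon n)$, which does not depend on the mechanism, and a database $D\in X^n$, on which the expected error is at least $c\,\Psi_K(X)^{\omega/K}/d$.
\end{thm}

The proof is in Section \ref{app:hard}. Since $\theta$ can be arbitrarily small, a factor $(d\ln n)^C$ cannot compensate for a better exponent. So part 2 shows that the exponent $\omega/K$ is optimal in Corollary \ref{cor:all}, and therefore in Theorem \ref{thm:round}. Part 1, Theorem \ref{thm:main}, and Proposition \ref{prop:info} applied to $[0,\frac12]^m\times\{0\}$ give the following.

\begin{cor}\label{cor:rates}
Fix $K$, $m$, $\beta$, $p\ge m$ and $A\ge2^m$. Consider databases that lie in some unknown $(p,\beta,A)$-flat set with $N(X,r)\le Ar^{-m}$ for $r\le1$. Table \ref{tab} gives the largest $e$ for which a private mechanism can guarantee expected error $\lesssim(\epsilon n)^{-e}$. Optimality in the last two rows assumes one-way functions as above.
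\end{cor}

\begin{table}[t]\centering
\caption{The optimal exponent $e$ in the error $(\epsilon n)^{-e}$}\label{tab}
\medskip
\begin{tabular}{lll|l}
\hline
Output & Time & Records lie in & Exponent\\
\hline
any, or synthetic database & unlimited & either cube & $\min\{m,K\}/m$\\
synopsis & $\mathrm{poly}(n,d)$ & either cube & $\min\{m,K\}/m$\\
synthetic database & $\mathrm{poly}(n,d)$ & $[-1/2,1/2]^d$ & $\min\{m,K,4\beta\}/m$\\
synthetic database & $\mathrm{poly}(n,d)$ & $[-1,1]^d$ & $\min\{m,K,2\beta\}/m$\\
\hline
\end{tabular}
\end{table}

In the first row one outputs the database closest to $S$, which at most doubles the error. A main point of \cite{JWHZW14} is that enough smoothness brings the error below the sampling error $n^{-1/2}$. In high dimension this remains true for a synopsis. For an efficient synthetic database of interior data, it is true exactly when $m<8\beta$.

The obstruction is already present for Gaussian kernels, the type of query used in the experiments of \cite{JWHZW14}.

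\begin{prop}\label{prop:gauss}
Fix $\gamma>0$ and suppose also that $d\le(\epsilon n)^{2\beta/m}$. Then part 1 of Theorem \ref{thm:hard} holds, with its bound raised to the power $1+\gamma$, when the error is measured only on the queries $\exp(-\|x-z\|_2^2/2)$, $z\in\R^d$.
\end{prop}

\subsection{Comparison to Existing Algorithms}

For $K>1$, the best previous mechanism is that of Ding, He and Zhu \cite{DHZ26a}. It is $(\epsilon,\delta)$-differentially private, optimizes over a grid in the whole cube, and outputs up to $n^2$ records. Its exponent $\min\{1,K/d\}$ involves the ambient dimension. For constant $d$ we may take $X=\Omega$, $p=d$ and $\beta=K$ in Theorem \ref{thm:main}. This gives the same rate up to logarithmic factors, with $n$ records and with $\delta=0$, a case left open in \cite{DHZ26a}.

For $K=1$, He et al.\ \cite{HSVZ23} treat data near one affine subspace, and Donhauser et al.\ \cite{DLSBHY24} obtain the exponent $1/(m+1)$ on an unknown $m$-dimensional set. Zare Moayedi et al.\ \cite{ZAYA26} obtain the optimal exponent $1/m$ for $m\ge2$ with a pruned tree, and Feldman et al.\ \cite{FMST24} study instance optimality. The mechanism of \cite{ZAYA26} is much faster than ours. These works concern Lipschitz queries, for which counts suffice and the threshold found here does not arise.

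Ghazi et al.\ \cite{GGKKKM26} extended the hardness results of \cite{UV11} to a continuous problem, the computation of private coresets for clustering. Theorem \ref{thm:hard} belongs to the same family of reductions. What is new is that an algorithm matches it for every $K$, $m$ and $\beta$.

\section{Conclusion}\label{sec:con}

In constant dimension, a synthetic database for smooth queries can be as accurate as a synopsis. When the running time must be polynomial in the dimension, this stays true up to four derivatives, or two on the boundary of the cube, and fails beyond that. Smoothness of the set containing the data multiplies these thresholds by its order. Two directions remain open.

\textbf{Dependence on the dimension}: Our results determine exponents. The factors polynomial in $d$ are large, and we do not claim that Algorithm \ref{alg} is practical. It would be useful to know the best enlargement $R$ in Lemma \ref{lem:cubic}.

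\textbf{Other data universes}: The threshold is $4$ at an interior point and $2$ at a corner of the cube. Which property of a general convex universe determines it?

\appendix
\section{Proofs of the Theorems}

\subsection{Proof of the Main Theorem}\label{app:main}

We prove the four parts of Theorem \ref{thm:main} in turn. We use Theorem \ref{thm:round} and Lemma \ref{lem:whitney}, which are proved independently in Section \ref{app:round}.

\subsubsection{Differential Privacy}

Condition on $\xi$ and on everything computed at smaller depths. The nodes of depth $t$ are then fixed and disjoint. Replacing a record changes the vector of all their moments by at most $2\Gamma$ in $\ell_1$ norm, so the noisy moments at this depth are $\epsilon_0$-differentially private.

For a fixed $\eta$, the charts at this depth form one draw of the exponential mechanism whose loss is the sum of the losses of the nodes. Each record contributes between $0$ and $d$ to this sum, so the draw is $\epsilon_0$-differentially private. There are $(H+1)(J+2)$ rounds of these two kinds, and all other steps are post-processing. Composition gives part 1.

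\subsubsection{Accuracy}

The tree has at most $2n(H+1)$ nodes, so at most $Z$ noise values and charts are drawn. Let $\mathcal G$ be the event that every noise value has absolute value at most $\Delta$, and every chart has loss at most $\Delta$ above the minimum. Given the past, a draw violates this with probability at most $e^{-\epsilon_0\Delta/2\Gamma}$ or $|\mathcal C|e^{-\epsilon_0\Delta/2d}$. Both are at most $1/(nZ)$, so $\mathbb P(\mathcal G)\ge1-1/n$. Since $|\mathcal C|\le d^p(2(p+1)n+1)^{d(p+1)}$, we have $1\le\Delta\lesssim1/\epsilon$.

On $\mathcal G$, a node with $\hat b_{Q,\mathbf0}>2\Delta$ contains more than $\Delta$ records, so the limit of $n$ splits is never reached. Hence each leaf either contains at most $3\Delta$ records or has depth $H$, where $r_H\le1/n$.

We bound the errors in terms of
\[
V_k=\frac\Delta n\sum_Qr_Q^k\qquad(1\le k\le K).
\]
Note that $V_k\ge1/n$ and $V_K\le2^KV_k$.

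\paragraph{Size of the tree:}
For $r\in\cH$, let $Y_r$ be the number of cells of the grid $\xi+r\Z^d$ that contain a point at distance less than $r/(2d)$ from $X$. By taking a maximal packing of $X$, we cover these points with $N(X,r/(2d))$ cubes of side $2r/d$. The coordinates of $\xi$ are independent and uniform modulo $r$, so each such cube meets $(1+2/d)^d$ cells in expectation. Thus
\begin{equation}\label{grid}
\E Y_r\le e^2N(X,r/(2d)).
\end{equation}
Nodes of depth $t$ are unions of cells of side $r_t$. So on $\mathcal G$ at most $\min\{n/\Delta,Y_{r_t}\}$ of them are split, and
\begin{equation}\label{tree}
\E[V_k\mathbf 1_{\mathcal G}]\le\frac{2^k\Delta}n+2\sum_{t<H}r_t^k\min\Big\{1,\frac{e^2\Delta\,N(X,r_t/(2d))}n\Big\}\lesssim\Psi_k(X).
\end{equation}

\paragraph{Synopsis error:}
Let $\|f\|_K\le1$. If $Q'$ is the parent of $Q$, then $\|c_Q-c_{Q'}\|\le2r_Q$, and \eqref{taylor} gives
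\[
|\kappa_{Q,\ba}(f)|=\frac{r_Q^{|\ba|}}{\ba!}\,\big|\partial^\ba(f-T_{c_{Q'}}f)(c_Q)\big|\le(2dr_Q)^K.
\]
The same bound holds at the root. Without noise, \eqref{synopsis} telescopes along the path of each record and equals $\frac1n\sum_{x\in D}T_{c_{L(x)}}f(x)$, where $L(x)$ is the leaf containing $x$. Therefore, on $\mathcal G$,
\begin{equation}\label{synerr}
\dn{S-\mu_D}\le\frac{\Gamma\Delta}n\sum_Q(2dr_Q)^K+\frac1n\sum_{x\in D}(dr_{L(x)})^K\lesssim V_K.
\end{equation}
Truncated answers have error at most $2$ outside $\mathcal G$. With \eqref{tree}, this proves the claim about $S$.

\paragraph{Distance to the candidates:}
Let $k=\min\{K,\omega\beta\}$. We show that on $\mathcal G$,
\begin{equation}\label{cand}
\int\dist(x,\M)^\omega\,d\mu_D(x)\le CA^4V_k.
\end{equation}

Fix a node $Q$ that contains a record $x^0$. Its records lie within $w=Ar_Q^\beta$ of a $p$-dimensional affine subspace. Take a $d\times p$ matrix whose columns form a basis of the corresponding linear subspace, and let $I$ index a $p\times p$ submatrix of largest absolute determinant. By Cramer's rule, each vector $v$ in the linear subspace satisfies $v=Bv_I$, for a fixed matrix $B$ with entries in $[-1,1]$.

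For a record $x\in Q$, write $x-x^0=v+v'$ with $v$ in the linear subspace and $\|v'\|\le2w$. Then
\[
\|x-x^0-B(x_I-x^0_I)\|=\|v'-Bv'_I\|\le2(p+1)w.
\]
Rounding the coefficients of $y\mapsto x^0-Bx_I^0+By$ gives a chart with zero loss whenever $\eta\ge(p+1)(2w+1/n)$. The zero chart has zero loss for $\eta\ge1$. So some $\eta\in\cH$ with $\eta\le C(A\min\{1,r_Q\}^\beta+1/n)$ has minimum loss zero.

Let $(I,g)$ now denote the chart drawn for this $\eta$. Say that a record $x\in Q$ is \emph{missed} at $Q$ if $\|x-g(x_I)\|>\eta$. On $\mathcal G$, at most $\Delta$ records are missed at $Q$. Any other record is within $\eta+p(p+1)/n$ of $\M$, as we see by rounding $x_I$ to the grid; clipping does not increase the distance. Since $k\le\omega\beta$, such a record satisfies
\[
\dist(x,\M)^\omega\le C(A^4r_Q^k+1/n).
\]

The records missed at the root contribute at most $2^\omega\Delta/n$ to \eqref{cand}. Charge every other record to the deepest node on its path at which it is not missed. An internal node is charged only by records missed at its children, hence at most $2\Delta$ times. A leaf is charged at most $3\Delta$ times or has $r_Q^k\le1/n$. Summing over the nodes proves \eqref{cand}.

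\paragraph{Conversion to $n$ records:}
We use iterated rounding in the manner of Beck and Fiala \cite{BF81}.

\begin{lem}\label{lem:size}
Given a finitely supported probability distribution $\nu$ on $\Omega$, one can compute in randomized polynomial time a database $\tilde D\in\Omega^n$ such that, for all $X$ and all $D\in X^n$,
\[
\E\dn{\mu_{\tilde D}-\nu}\lesssim\dn{\nu-\mu_D}+\Psi_K(X).
\]
\end{lem}

\begin{proof}
Give each atom $y$ the weight $n\nu(\{y\})$, and draw a fresh shift $\xi$. There is one stage for each grid $\xi+r\Z^d$ with $r\in\cH$, from finest to coarsest, and a last stage whose only cell is $\Omega$.

In each stage, while a cell has more than $\Gamma$ atoms of non-integer weight, choose a nonzero change of these weights that preserves all moments of degree less than $K$. Such a change exists by counting dimensions. Move in this direction until a weight becomes an integer. Integer weights are never changed again, so the number of moves is at most the number of atoms. After the last stage, round the at most $\Gamma$ remaining weights up or down so that the total stays $n$. The weights now define $\tilde D$.

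Suppose the fractional parts of the weights sum to $F$ before a stage. Each weight stays above its original integer part and the total is preserved, so the stage changes the weights by at most $2F$ in $\ell_1$ norm. If its cells have side at most $r$, then by \eqref{taylor} it changes the weighted sum of any $f$ with $\|f\|_K\le1$ by at most $2F(dr)^K$. For the first stage, $F\le n$ and $r\le1/n$. Writing $F_r$ for the sum of the fractional parts after the stage of side $r$, we get
\[
n\dn{\mu_{\tilde D}-\nu}\le2d^K+\Gamma+2\sum_{r\in\cH}(2dr)^KF_r.
\]

The grids are nested, so after that stage each of its cells $Q$ still has total weight $n\nu(Q)$. Thus
\[
F_r\le\sum_Q\min\{\Gamma,n\nu(Q)\}\le\min\{n,\Gamma Y_r\}+n\,\nu\{y:\dist(y,D)\ge r/(2d)\}.
\]
By \eqref{grid} and $\epsilon\le1$, the first term contributes $\lesssim\Psi_K(X)$ to the expected error. Lemma \ref{lem:whitney}(1), applied to the synopsis $\mu_D$, gives $\int\dist(y,D)^Kd\nu\le C\dn{\nu-\mu_D}$. By Markov's inequality the second term contributes $\lesssim\dn{\nu-\mu_D}$.
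\end{proof}

\paragraph{Putting it together:}
On $\mathcal G$, Theorem \ref{thm:round} with \eqref{synerr} and \eqref{cand} gives $\dn{\nu-\mu_D}\lesssim A^4V_k$. Outside $\mathcal G$ this distance is at most $2$. By \eqref{tree}, its expectation is $\lesssim A^4\Psi_k(X)$. Lemma \ref{lem:size} and $\Psi_K\le\Psi_k$ complete the proof of part 2.

\subsubsection{Running Time and Size of the Output}

Given $I$, the coordinates $g_1,\dots,g_d$ of a random chart are independent, and each has $O(n^{p+1})$ possible values. So we can compute the total weight of each of the at most $d^p$ sets $I$, draw $I$, and then draw the $g_j$. The set $\M$ has at most $2n(H+1)(J+2)(2n+1)^p$ points, with at most $\Gamma$ coefficients at each. The last two steps take time polynomial in these quantities. This proves part 3, and part 4 follows from Lemma \ref{lem:size}. \qed

\subsection{Proof of the Rounding Theorem}\label{app:round}

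\subsubsection{Matching Three Moments}

\begin{proof}[Proof of Lemma \ref{lem:cubic}]
Condition \eqref{cone} says that $|\Lambda(u_i\ell^2)|\le\Lambda(\ell^2)$. By polarization and rescaling,
\begin{equation}\label{polar}
|\Lambda(u_i\ell\ell')|\le\sqrt{\Lambda(\ell^2)\Lambda(\ell'^2)}
\end{equation}
for all affine $\ell,\ell'$. The identity $2(1-u_i^2)=(1-u_i)(1+u_i)^2+(1+u_i)(1-u_i)^2$ gives $\Lambda(u_i^2)\le\Lambda(1)$. Hence $|\Lambda(u^\ba)|\le\Lambda(1)$ for all $|\ba|\le3$. In particular $\Lambda=0$ if $\Lambda(1)=0$, and we may assume that $\Lambda(1)=1$.

Let $\bar u=\Lambda(u)\in[-1,1]^d$. The matrix $\Lambda((u-\bar u)(u-\bar u)^T)$ is positive semidefinite and has trace at most $d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, let $e_1,\dots,e_d$ be orthonormal eigenvectors, and put $w_i=\langle e_i,u-\bar u\rangle$. Since $\|e_i\|_1\le\sqrt d$, inequality \eqref{polar} and Cauchy--Schwarz give $|\Lambda(w_iw_jw_l)|\le2\sqrt{d\lambda_j\lambda_l}$. So for $w=\sum_ia_iw_i$,
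\[
\Lambda(w)=0,\qquad\Lambda(w^2)=\sum_i\lambda_ia_i^2,\qquad\Lambda(w^3)=\sum_{i\le j\le l}12d\,\tau_{ijl}\sqrt{\lambda_j\lambda_l}\;a_ia_ja_l,
\]
for some numbers $|\tau_{ijl}|\le1$. It suffices to reproduce these three forms in $a$.

Put $R_0=6d^3$. For each triple $i\le j\le l$ with $\lambda_l>0$, let
\[
v_1=\tau_{ijl}R_0e_i,\qquad v_2=R_0\sqrt{\lambda_j/\lambda_i}\,e_j,\qquad v_3=R_0\sqrt{\lambda_l/\lambda_i}\,e_l.
\]
Spread the mass $\lambda_i/(3d^2R_0^2)$ equally over the four points $\bar u+\sigma_1v_1+\sigma_2v_2+\sigma_3v_3$, where the $\sigma$'s are signs with $\sigma_1\sigma_2\sigma_3=1$. These signs are pairwise independent, so $\sigma_1b_1+\sigma_2b_2+\sigma_3b_3$ has first three moments $0$, $b_1^2+b_2^2+b_3^2$ and $6b_1b_2b_3$. The triple therefore contributes
\[
0,\qquad\frac{\tau_{ijl}^2\lambda_ia_i^2+\lambda_ja_j^2+\lambda_la_l^2}{3d^2},\qquad12d\,\tau_{ijl}\sqrt{\lambda_j\lambda_l}\;a_ia_ja_l
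\]
to the integrals of $w$, $w^2$ and $w^3$. Together, the triples match the cubic form.

Each index occurs at most $(d+1)(d+2)/2\le3d^2$ times in the triples, counted with multiplicity. So the missing part of the quadratic form is $\sum_i\lambda_i'a_i^2$ with $0\le\lambda_i'\le\lambda_i$. We supply it by placing mass $\lambda'_i/(2R_0^2)$ at each of $\bar u\pm R_0e_i$, which leaves the odd moments unchanged. The mass used so far is at most $d/(3R_0^2)+d/R_0^2<1$, and we put the rest at $\bar u$. The ordering of the eigenvalues makes $v_1,v_2,v_3$ have length at most $R_0$. So all atoms have norm at most $1+3R_0\le R$.
\end{proof}

\subsubsection{A Computable Norm}

Let $\mathcal W$ be the polytope of families $(P_s)_{s\in\M}$ of polynomials of degree less than $K$ with
\[
|\partial^\ba P_s(s)|\le1,\qquad|\partial^\ba(P_s-P_t)(s)|\le\|s-t\|^{K-|\ba|}\qquad(s,t\in\M,\ |\ba|<K).
\]
For a synopsis $S$ on $\M$, put $\|S\|_{\mathcal W}=\max_{\mathcal W}\sum_{s,\ba}w_{s,\ba}\partial^\ba P_s(s)$. This is a linear program of polynomial size. Part 2 of the next lemma is Whitney's extension theorem \cite{Whi34}, with a constant polynomial in $d$. Such a constant was obtained by Chang \cite{Cha17}. We include a short proof for finite sets and our norms.

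\begin{lem}\label{lem:whitney}
Let $S$ be a synopsis on $\M$.

1) $\int\dist(x,\M)^Kd\mu\le C\dn{S-\mu}$ for every probability distribution $\mu$ on $\Omega$.

2) $d^{-K}\dn S\le\|S\|_{\mathcal W}\le Cd^K\dn S$.
\end{lem}

\begin{proof}
Let $\rho(x)=\dist(x,\M)$, and let $\pi(x)$ be a nearest point of $\M$, with ties broken in a fixed order. Fix a smooth probability density $\psi$ with compact support in $(-1,1)$, and put $\psi_r(y)=\prod_ir^{-1}\psi(y_i/r)$. For $|\ba|\le K$ we have $\int|\partial^\ba\psi_r|\le Cr^{-|\ba|}$, because at most $K$ factors are differentiated.

Let $r$ range over all integer powers of $2$. The function $\chi_r=\mathbf 1_{\{\rho\ge r\}}*\psi_{r/3}$ equals $0$ where $\rho\le2r/3$ and equals $1$ where $\rho\ge4r/3$. Hence $\zeta_r=\chi_r-\chi_{2r}$ is nonnegative, is supported where $2r/3\le\rho\le8r/3$, and satisfies $|\partial^\ba\zeta_r|\le Cr^{-|\ba|}$. Each point lies in at most three of these supports, and $\sum_r\zeta_r=1$ outside $\M$.

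For part 1, let $f=\sum_{r\ge r_*}r^K\zeta_r$ with $r_*>0$. This function vanishes near $\M$, so $S(f)=0$. Since $\rho\le2$ on $\Omega$, it has $\|f\|_K\le C$. Thus $\mu(f)\le C\dn{S-\mu}$. As $r_*\to0$, the function $f$ increases to a limit that is at least $(3\rho/8)^K$.

For part 2, \eqref{taylor} shows that $(d^{-K}T_sf)_s\in\mathcal W$ when $\|f\|_K\le1$. This gives the first inequality. For the second, take $(P_s)\in\mathcal W$ and define, outside $\M$,
\[
F(x)=\sum_r\zeta_r(x)\int\psi_r(y-x)\,P_{\pi(y)}(x)\,dy.
\]
Only points with $\|y-x\|\le\frac32\rho(x)$ contribute. So $F=P_s$ near each $s\in\M$, and $F$ extends to a smooth function.

Fix $x\in\Omega\setminus\M$, and put $s=\pi(x)$ and $\rho=\rho(x)$. Every contributing $t=\pi(y)$ has $\|t-s\|\le2\|y-s\|\le5\rho$. Expanding $P_t-P_s$ around $s$ gives $|\partial^{\ba}(P_t-P_s)(x)|\le Cd^K\rho^{K-|\ba|}$ for $|\ba|\le K$. The weights in the definition of $F$ have total $1$, so $F-P_s$ is given by the same formula with $P_{\pi(y)}-P_s$ in place of $P_{\pi(y)}$. Leibniz's rule now yields $|\partial^\ba(F-P_s)(x)|\le Cd^K\rho^{K-|\ba|}$. Also $|\partial^\ba P_s(x)|\le Cd^K$. Hence $\|F\|_K\le Cd^K$, while $S(F)=\sum w_{s,\ba}\partial^\ba P_s(s)$.
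\end{proof}

\subsubsection{The Convex Program}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Let $\cH$ be as in Algorithm \ref{alg}. A \emph{piece} is a pair $z=(s,h)\in\M\times\cH$. It has the local coordinate $u=(x-s)/h$ and the box $B_z=\{u\in[-1,1]^d:s+hu\in\Omega\}$. Call the piece \emph{free} if $s+h[-R,R]^d\subset\Omega$. The program has one linear functional $\Lambda_z$ for each piece.
\begin{itemize}
\item If $z$ is free, $\Lambda_z$ acts on polynomials of degree at most $3$ and satisfies \eqref{cone}. Put $k_z=\min\{K,4\}$.
\item Otherwise $\Lambda_z$ acts on affine functions and satisfies $\Lambda_z(1)\ge0$ and $\Lambda_z(u)\in\Lambda_z(1)B_z$. Put $k_z=\min\{K,2\}$.
\end{itemize}
We also require $\sum_z\Lambda_z(1)=1$. Define a synopsis on $\M$ and a cost by
\[
S_\Lambda(f)=\sum_{z=(s,h)}\ \sum_{|\ba|<k_z}\frac{h^{|\ba|}}{\ba!}\Lambda_z(u^\ba)\,\partial^\ba f(s),\qquad\cost(\Lambda)=\sum_{z=(s,h)}h^{k_z}\Lambda_z(1).
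\]
The objective is $\Phi(\Lambda)=\|S_\Lambda-S\|_{\mathcal W}+\cost(\Lambda)$.

The function $\Phi$ is convex, and its values and subgradients are given by a linear program. The constraints are linear matrix inequalities, and they confine all variables $\Lambda_z(u^\ba)$ to $[-1,1]$. Give all pieces equal mass and the moments of the uniform distribution on $B_z$. Around this point the feasible set contains, within its affine hull, a ball of inverse polynomial radius. So the ellipsoid method \cite{GLS88} finds in polynomial time a feasible $\Lambda^*$ with $\Phi(\Lambda^*)\le\min\Phi+1/n$.

Say that a measure $\lambda=\sum_z\lambda_z$ on $\Omega$ \emph{represents} $\Lambda$ if each $\lambda_z$ is nonnegative, is supported where $\|u\|\le R$, and has the moments $\Lambda_z$. Taylor's theorem of order $k_z$ then gives
\begin{equation}\label{repr}
\dn{\lambda-S_\Lambda}\le(dR)^4\cost(\Lambda).
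\end{equation}
The output $\nu$ is a measure that represents $\Lambda^*$. For a free piece we use Lemma \ref{lem:cubic}. For any other piece of positive mass we use one atom at its mean. By \eqref{repr} and Lemma \ref{lem:whitney},
\begin{equation}\label{out}
\dn{\nu-\mu}\le\dn{\nu-S_{\Lambda^*}}+\dn{S_{\Lambda^*}-S}+\alpha\lesssim\min\Phi+\alpha+1/n.
\end{equation}

To bound $\min\Phi$, assign each point $x$ to the piece $z(x)=(\pi(x),h(x))$, where $h(x)$ is the least element of $\cH$ that is at least $\rho(x)=\dist(x,\M)$. Then $h(x)\le2\rho(x)+1/n$, and the local coordinate of $x$ lies in $B_{z(x)}$. So the moments of the resulting parts of $\mu$ form a feasible point $\Lambda^\mu$, which $\mu$ represents. By \eqref{repr} and Lemma \ref{lem:whitney} again,
\[
\min\Phi\lesssim\alpha+\cost(\Lambda^\mu)=\alpha+\int h(x)^{k_{z(x)}}d\mu(x).
\]
Since $h\le2$, we always have $h^{k_z}\le4h^{\min\{K,2\}}$. Suppose that $x\in\Omega_4$ and $z(x)=(s,h)$ is not free. Then $1<\|s\|+Rh\le\frac12+(R+1)h$, so $h^{k_z}\le(2R+2)^2h^{\min\{K,4\}}$. For both values of $\omega$, \eqref{out} therefore gives
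\[
\dn{\nu-\mu}\lesssim\alpha+\int\rho^{\min\{K,\omega\}}d\mu+1/n.
\]

If $K\le\omega$, the integral is at most $C\alpha$ by Lemma \ref{lem:whitney}(1), and both claims follow. If $K>\omega$, this is claim 1. By Jensen's inequality the integral is then at most $(C\alpha)^{\omega/K}$, which proves claim 2 for $\alpha\le1$. For $\alpha>1$, claim 2 holds because $\dn{\nu-\mu}\le2$.
\end{proof}

\subsection{Proofs of the Hardness Results}\label{app:hard}

Let $G=\lceil1/\epsilon\rceil$, so that $G\epsilon\le2$ and $G\le n$. If two databases differ in at most $G$ records, group privacy says that the probabilities $P,P'$ of any event satisfy
\begin{equation}\label{group}
P\le e^2P'+e^2G\delta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $M=\lceil n/G\rceil$, so that $\epsilon n/2\le M\le2\epsilon n$ and $GM\le2n$. Let $x^0\in\R^{d-m}$ be $0$ if $\omega=4$, and $(-1,\dots,-1)$ if $\omega=2$. Fix $h\in(0,\frac12]$ and $t_1,\dots,t_M\in[0,\frac12]^m$, all with $O(\log n)$ bits. Consider the databases of size $n$ made of $M$ blocks, where block $i$ consists of at most $G$ copies of
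\[
(t_i,\ x^0+hw^{(i)})\in\Omega_\omega,\qquad w^{(i)}\in\{0,1\}^{d-m}.
\]
We claim that for all large $n$, one of them has expected error at least $c'h^\omega/d$, for a constant $c'>0$.

\paragraph{Encoding signatures:}
One-way functions give a signature scheme, with deterministic verification, in which no polynomial size adversary with access to signatures can sign a new message with non-negligible probability \cite{Rom90}. Fix a verification key for $\kappa$-bit messages. Write the verification of a message and a signature as a circuit of NAND gates.

Introduce a variable $w_i$ for each wire, a slack variable for each gate, and a partner $\bar w_i$ for each of these variables. Impose the linear equations
\[
w_i+\bar w_i=1,\qquad w_a+w_b+2w_c-w_e=2,\qquad w_{\rm out}=1.
\]
The middle one is imposed for each gate, with inputs $a,b$, output $c$ and slack $e$. Over $\{0,1\}$ it is solvable in $w_e$ exactly when $w_c=\mathrm{NAND}(w_a,w_b)$. So the Boolean solutions correspond to validly signed messages. Write the equations as $E_j(w)=0$. We can choose $\kappa=n^{\Omega(1)}$ so that there are at most $d-m$ variables. Unused coordinates are set to zero.

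\paragraph{The query:}
For $x=(t,x')\in\Omega$, put $w=(x'-x^0)/h$ and
\[
f(x)=h^\omega\Big(\sum_jE_j(w)^2+\sum_i(w_i\bar w_i)^{\omega/2}\Big).
\]
Every term is nonnegative on $\Omega$. For $\omega=4$ each term is a square, and for $\omega=2$ we have $w\ge0$ on $\Omega$. The function $f$ is a sum of $O(d)$ monomials in $x'-x^0$ of degree at most $\omega$. Their coefficients are bounded because $h\le1$, so $\|f\|_K=O(d)$. It vanishes on encodings of signed messages.

Suppose that $x\in\Omega$ and $f(x)\le10^{-4}h^\omega$. Then $|E_j(w)|\le0.01$ and $|w_i\bar w_i|\le0.01$ for all $i,j$. In each pair, the larger number is at least $0.495$. So the other is within $0.021$ of $0$, and the larger is within $0.031$ of $1$. Rounding $w$ to a Boolean vector changes each $E_j$ by at most $5\cdot0.031$ and makes it an integer, hence zero. Thus $x$ decodes to a validly signed message.

\paragraph{The reduction:}
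This step follows \cite{DNRRV09,UV11}. Suppose the claim fails for infinitely many $n$, with $c'$ small. Generate a key pair, sign $M$ independent uniform messages, and let $w^{(i)}$ encode the $i$th signed message. Then $\mu_D(f)=0$. By Markov's inequality, with probability at least $1/2$ the average of $f$ over the output is at most $10^{-4}h^\omega$. In that case some output record decodes to a validly signed message.

The database can be built, and the output decoded, without the signing key. By unforgeability, the decoded message is one of the $M$ original ones, except with negligible probability. So for some $i$, with probability at least $1/(3M)$, an output record decodes to the $i$th message.

Now replace $w^{(i)}$ by $0$. The output becomes independent of the $i$th message, and it has polynomially many records. So the same event has probability at most $\mathrm{poly}(n)2^{-\kappa}$. Applying \eqref{group} for each choice of keys, messages and signatures, and averaging, we get
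\[
\frac1{3M}\le\mathrm{poly}(n)2^{-\kappa}+\frac{e^2G}{100n}\le\mathrm{poly}(n)2^{-\kappa}+\frac{0.15}M.
\]
This is false for large $n$, which proves the claim.

\paragraph{Choice of scale:}
For part 1, let $\tau$ be the largest power of $2$ not exceeding $M^{-1/m}/2$, and let $h$ be the largest power of $2$ not exceeding $(\tau/2)^\beta$. Then $h$ has order $(\epsilon n)^{-\beta/m}$. Let the $t_i$ be distinct points of $\tau\Z^m\cap[0,\frac12]^m$, and let $X$ be the set of records.

A cube of radius $r<\tau/2$ contains at most one point of $X$. For $r\ge\tau/2$, all of $X$ is within $h\le r^\beta$ of $\R^m\times\{x^0\}$. So $X$ is $(m,\beta,1)$-flat. For $r\le h$ we have $N(X,r)\le M\le r^{-m}$. For $h<r\le1$, points of $X$ at distance at least $r$ are separated in their first $m$ coordinates, so $N(X,r)\le(1+\frac1{2r})^m\le(2/r)^m$. This proves part 1. For integer $\beta$, disjoint bumps of width $\tau$ and height $h$ show that $X$ even lies on the graph of a map with bounded derivatives up to order $\beta$.

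For part 2, take all $t_i=0$, and let $h$ be the largest power of $2$ not exceeding $(\epsilon n)^{-1/K}/2$. Let $X=\{0\}\times(x^0+[0,h]^{d-m})$. Then $N(X,r)=1$ for $r>h$ and $h^K\le1/(\epsilon n)$, so $\Psi_K(X)=1/(\epsilon n)$. The claim gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Use the databases of part 1, and move the origin to $(0,x^0)$. We have $h\le(\epsilon n)^{-\beta/m}$, so $dh^2\le1$ and all records satisfy $\|x\|_2^2\le m+1$. Let $\alpha$ be the error on Gaussian kernels, let $\sigma=\mu_{\tilde D}-\mu_D$, and put
\[
U(z)=e^{\|z\|_2^2/2}\int e^{-\|x-z\|_2^2/2}d\sigma(x)=\int e^{\langle x,z\rangle-\|x\|_2^2/2}d\sigma(x).
\]
Restrict $z$ to any four coordinates, each in $[-1,1]$. There $|U|\le e^2\alpha$ and $\|U\|_{C^t}\le C_t$ for every integer $t>4$. The interpolation inequality $\|U\|_{C^4}\le C_t\|U\|_\infty^{1-4/t}\|U\|_{C^t}^{4/t}$ on $[-1,1]^4$ \cite{Nir59} gives
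\[
\Big|\int x^\ba e^{-\|x\|_2^2/2}d\sigma\Big|=|\partial^\ba U(0)|\le C_t\alpha^{1-4/t}\qquad(|\ba|\le4).
\]
Hence $\int fe^{-\|x\|_2^2/2}d\mu_{\tilde D}\le C_td\alpha^{1-4/t}$, while $\int e^{-\|x\|_2^2/2}d\mu_{\tilde D}\ge e^{-(m+1)/2}-\alpha$. Choose $t$ with $(1+\gamma)(1-4/t)\ge1$. If $\alpha\le c''(h^\omega/d)^{1+\gamma}$ for a small constant $c''$, then some output record has $f\le10^{-4}h^\omega$. The reduction above now applies unchanged.
\end{proof}

\subsection{The Lower Bound for Unlimited Time}\label{app:info}

\begin{proof}[Proof of Proposition \ref{prop:info}]
This is the private form of Assouad's method \cite{ASZ21}, used for the full cube in \cite{DHZ26a}. Let $G=\lceil1/\epsilon\rceil$ and $M=\min\{\lfloor N(X,r)/2\rfloor,\lfloor n/G\rfloor\}\ge1$. Choose $2M$ points $a_i^\pm\in X$ at pairwise distance at least $r$. For $\sigma\in\{\pm\}^M$, let $D_\sigma$ contain $G$ copies of each $a_i^{\sigma_i}$, and fill it up with a fixed point of $X$.

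Let $\varphi$ be smooth, with compact support in $(-1,1)$ and $0\le\varphi\le\varphi(0)=1$. The bumps $f_i(x)=cr^K\prod_j\varphi(2(x_j-a^+_{ij})/r)$ have disjoint supports. For a small $c$ depending only on $K$, all sums $\sum_i\pm f_i$ have $K$-norm at most $1$. The largest difference between $D_\sigma$ and $D_{\sigma'}$ on these queries is $cr^KG/n$ times the Hamming distance of $\sigma$ and $\sigma'$.

Let $\hat\sigma$ index the database that best fits the mechanism's answers to these queries. By the triangle inequality, the error is at least $cr^KG/(2n)$ times the Hamming distance of $\hat\sigma$ and $\sigma$. Take $\sigma$ uniform and let $P_i=\mathbb P(\hat\sigma_i\ne\sigma_i)$. Flipping $\sigma_i$ changes $G$ records, so \eqref{group} with $\delta=\epsilon/100$ gives $1-P_i\le e^2P_i+0.15$. Thus $P_i\ge0.1$, and the expected error is at least $cr^KGM/(20n)$. Finally, $GM/n\ge\min\{N(X,r)/(3\epsilon n),1/2\}$.
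\end{proof}

\end{document}
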